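# Maximal Conditional Information for Gaussian Posteriors on Wide ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic loss bounds are commonly applied to a neural network by adding Gaussian noise to its trained weights. We prove that this approach fails for wide ReLU networks trained by stochastic gradient descent (SGD) in the mean-field scaling. The noisy weights determine which $n$ out of $2n$ examples were used for training, so the conditional information approaches its maximum $n\log 2$. This holds for every prior and every covariance matrix, including data-dependent ones, even when the noise is much larger than the weights. For width $m\to\infty$ and any bounded input density on the unit sphere of $\mathbb R^d$, the noise per neuron needed to hide the training set lies between $m^{1/2-1/d}$ and $m^{1/2-1/(2d)}$, up to logarithms. Under additional conditions on the step sizes, the failure already occurs at a width polynomial in $n$, $d$, and the number of steps.

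## I. Introduction

A standard way to obtain loss bounds for a neural network (NN) is to center a Gaussian posterior at its trained weights [1]–[3]. Hellström and Durisi [4] combined this idea with the random-subset setting of Steinke and Zakynthinou [5].

In this setting, $\widetilde{\boldsymbol Z}$ consists of $n$ pairs of i.i.d. examples, and an independent uniform vector $\boldsymbol S\in\{0,1\}^n$ selects one example from each pair. The selected examples $\boldsymbol Z(\boldsymbol S)$ form the training set, and the others form the test set. Let $\Omega$, independent of $(\widetilde{\boldsymbol Z},\boldsymbol S)$, collect the initialization and all other randomness of the optimizer. The weights $W$ are drawn from a posterior $P_{W|\boldsymbol Z(\boldsymbol S)\Omega}$. For a prior $Q_{W|\widetilde{\boldsymbol Z}\Omega}$, define

$$\imath=\log\frac{dP_{W|\boldsymbol Z(\boldsymbol S)\Omega}}{dQ_{W|\widetilde{\boldsymbol Z}\Omega}}(W),\qquad \mathsf D=D\big(P_{W|\boldsymbol Z(\boldsymbol S)\Omega}\,\big\|\,Q_{W|\widetilde{\boldsymbol Z}\Omega}\big).$$

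The minimum of $\mathbb E[\mathsf D]$ over priors is the conditional mutual information (CMI) $I(W;\boldsymbol S|\widetilde{\boldsymbol Z},\Omega)$. For losses in $[0,1]$, each of the following bounds on the posterior-averaged test loss holds with probability at least $1-\delta$ [4]:

$$L_{\rm test}\le\gamma L_{\rm train}+\frac{\mathsf D+\log(1/\delta)}{\lambda n},\tag{1}$$

$$L_{\rm test}\le L_{\rm train}+\sqrt{\frac{2\big(\mathsf D+\log(\sqrt n/\delta)\big)}{n-1}}.\tag{2}$$

The admissible constants satisfy $\gamma>1$ and $\lambda<0.37$, so both bounds are vacuous when $\mathsf D\ge n/2$. Their single-draw versions have $\imath$ in place of $\mathsf D$.

The fast rate in (1) pays off when the information is sublinear in $n$, but the growth measured in [4] is almost linear. This could be an artifact of two simplifications. The prior in [4] is built from ten training runs, whereas the optimal prior requires $2^n$. Moreover, the noise is isotropic, whereas a well-chosen covariance could place it exactly where the data move the weights. We ask whether removing both simplifications makes the information sublinear.

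The closest negative result is due to Haghifam et al. [6]. They construct a convex problem, in dimension exponential in $n$, on which isotropic noise fails, and suggest that similar problems may arise in deep learning. Attias et al. [7] prove algorithm-independent CMI lower bounds for worst-case convex problems. A separate literature reconstructs training data from the weights of kernel models and NNs [8]–[10]. To our knowledge, none of these results covers an NN perturbed by noise whose covariance is designed to conceal the data.

*Contributions.* We show that, for wide ReLU layers, neither a better prior nor a better covariance suffices.

- Theorem 1 locates the critical noise level at $m^{1/2-\Theta(1/d)}$ times the size of the weights. It allows arbitrary labels, minibatches, step sizes, and momentum.
- Theorem 2 establishes the failure at polynomial width.
- Corollary 1 shows that, with isotropic noise of any size, (1) and (2) cannot certify that a wide two-layer NN outperforms an affine classifier.

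The reason is geometric. As a function of its initialization, the final weight vector of a neuron jumps across a hyperplane orthogonal to each training input. Centered Gaussian noise is unlikely to cancel such a jump. To conceal it, the noise must therefore imitate a jump in the direction of a typical test input, which requires a very large variance.

This is related to the discrepancy of halfspaces [11] and its role in private halfspace counting [12]. Our test functions are motivated by the Fourier method of discrepancy theory. Our upper bound combines low-crossing paths [13] with the binary-tree mechanism [14].

## II. The Critical Noise Level

The training inputs $x_1,\dots,x_n$ are unit vectors in $\mathbb R^d$. We consider any NN that contains $m$ ReLU units entering the rest of the network through their average

$$H(x)=\frac1m\sum_{j=1}^m\max\{\langle w_j,x\rangle,0\}.$$

The rest of the network is arbitrary and may also be trained. The initial weights $g_1,\dots,g_m$ are i.i.d. $\mathcal N(0,I_d)$.

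We run $T$ steps of SGD with momentum $\nu\in[0,1)$. As is usual in the mean-field scaling [15], these units have learning rate $m\eta_k$. With $a_l=1+\nu+\dots+\nu^{l-1}$, the iterates are

$$w_j^t=g_j+\sum_{k<t}a_{t-k}\sum_{i=1}^n v_{k,i}\,\mathbb 1\{\langle w_j^k,x_i\rangle>0\}\,x_i.\tag{3}$$

Here, $v_{k,i}$ is $-\eta_k$ times the derivative of the $k$th minibatch loss with respect to $H(x_i)$. We assume throughout that, for some $B\ge1$,

$$\frac1{1-\nu}\sum_{k,i}|v_{k,i}|\le B.\tag{4}$$

Thus, no neuron moves farther than $B$. Given the inputs and the realized coefficients, let $F(w)$ be the final displacement obtained by starting (3) at $w$, so that $w_j^T=g_j+F(g_j)$.

A *Gaussian posterior of noise level $\sigma$* draws $W=(W_1,\dots,W_m)$ from a Gaussian distribution with mean $(w_j^T)_{j\le m}$ and covariance $\Sigma$, where $\operatorname{tr}\Sigma\le m\sigma^2$. The $md\times md$ matrix $\Sigma$ may depend arbitrarily on $\boldsymbol Z(\boldsymbol S)$, $\Omega$, and the data distribution. Our lower bounds remain valid if the other weights of the NN are appended to $W$.

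We write $V_j=W_j-g_j$ and $\langle V,f\rangle_m=\frac1m\sum_j\langle V_j,f(g_j)\rangle$, with associated norm $\|\cdot\|_m$. We also write $\sin(x,x')=(1-\langle x,x'\rangle^2)^{1/2}$, which is a metric on lines.

If $Y$ is a centered Gaussian variable of any variance, $a\ne0$, and $0<\epsilon<1$, then

$$\mathbb P\big[|a+Y|<\epsilon|a|\big]\le\epsilon.\tag{5}$$

Indeed, since the density decreases on $[0,\infty)$, the interval $[(1-\epsilon)|a|,(1+\epsilon)|a|]$ has probability at most $\frac12\cdot\frac{2\epsilon}{1+\epsilon}$.

We first record, by standard converse arguments [16], that recovering $\boldsymbol S$ forces all three information measures to be large.

**Lemma 1.** *Suppose that an estimator $\widehat{\boldsymbol S}(W,\widetilde{\boldsymbol Z},\Omega)$ has error probability at most $\delta\le1/2$. Then, with $h_b$ denoting binary entropy,*

$$I(W;\boldsymbol S|\widetilde{\boldsymbol Z},\Omega)\ge(1-\delta)n\log2-h_b(\delta).\tag{6}$$

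*Furthermore, for every prior and every $t>0$,*

$$\mathbb P[\imath\ge n\log 2-t]\ge1-\delta-e^{-t},\tag{7}$$

$$\mathbb P\big[\mathsf D\ge(1-\sqrt\delta)n\log2-t-\log2\big]\ge1-\sqrt\delta-e^{-t}.\tag{8}$$

*Proof.* The bound (6) is Fano's inequality.

If $W$ is drawn from the prior, the event $\{\widehat{\boldsymbol S}=\boldsymbol S\}$ has probability $2^{-n}$. By a change of measure, its intersection with $\{\imath<n\log2-t\}$ has true probability at most $e^{-t}$. This gives (7).

Finally, let $p$ and $q$ be the posterior and prior probabilities of $\{\widehat{\boldsymbol S}=\boldsymbol S\}$ given $(\widetilde{\boldsymbol Z},\boldsymbol S,\Omega)$. By Markov's inequality, $p\ge1-\sqrt\delta$ and $q\le e^t2^{-n}$ with the probability stated in (8). Data processing gives $\mathsf D\ge p\log(1/q)-\log2$. ∎

We now present the main result.

**Theorem 1.** *Fix $d\ge3$, $n$, $T$, $B$, and $\beta>0$. Assume that the inputs have a bounded density on the unit sphere, and that*

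$$\Big|\sum_{k<T}a_{T-k}v_{k,i}\Big|\ge\beta\quad\text{for every }i.\tag{9}$$

*Then, the following hold as $m\to\infty$.*

*(a) For all Gaussian posteriors of noise level $\sigma\le m^{1/2-1/d}/\log m$, the vector $\boldsymbol S$ can be estimated with vanishing error probability. In particular, $I(W;\boldsymbol S|\widetilde{\boldsymbol Z},\Omega)\to n\log2$.*

*(b) There are Gaussian posteriors of noise level $\sigma\le m^{1/2-1/(2d)}\log^2m$ for which $I(W;\boldsymbol S|\widetilde{\boldsymbol Z},\Omega)\to0$.*

*Proof of (a).* Fix $\delta\in(0,1)$. Positive constants $c$ and $C$ may depend on $\delta$ and the fixed parameters, but not on $m$.

*Step 1: A region where only one example matters.* Set $r=B+\sqrt d+3$. Almost surely, no two inputs are parallel. Hence, for each $i$, there is a $z\in\mathbb Z^d$ such that

$$|\langle z,x_i\rangle|\le\sqrt d,\qquad|\langle z,x_l\rangle|>r+B\quad(l\ne i).$$

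To find it, round a large multiple of a generic vector orthogonal to $x_i$. Fix a finite set $\mathcal C\subset\mathbb Z^d$ that, with probability at least $1-\delta$, contains such a point for every $i$.

For a neuron started within distance $r$ of $z$, the indicators in (3) with $l\ne i$ never change. On this ball, we therefore have

$$\langle F(w),x_i\rangle=\kappa(\langle w,x_i\rangle),$$

where $\kappa:\mathbb R\to[-B,B]$ is obtained by running (3) with those indicators frozen.

At step $k$, the remaining indicator compares $\langle w,x_i\rangle$ with one of at most $2^k$ thresholds in $[-B,B]$. Thus, $\kappa$ is a step function with at most $N=2^T$ jumps, all in $[-B,B]$. By (9), $|\kappa(\infty)-\kappa(-\infty)|\ge\beta$.

*Step 2: The estimator.* Let $h=m^{-1/d}$. Take a smooth probability density $\psi_0$ supported in $(0,1)$, and define

$$\psi(t)=\sum_{l=0}^d(-1)^l\binom dl\psi_0(t-l).$$

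Let $\chi:\mathbb R^d\to[0,1]$ be smooth, supported in the ball of radius $r$, and equal to one on the ball of radius $r-1$. Let $p$ denote the standard Gaussian density. For $z\in\mathcal C$ and $b\in h\mathbb Z\cap[-B-1,B+1]$, define

$$R_{b,z}(x)=\frac1{mh}\sum_{j=1}^m\langle V_j,x\rangle\,\frac{\chi(g_j-z)}{p(g_j)}\,\psi\Big(\frac{\langle g_j,x\rangle-b}h\Big).$$

From each pair in $\widetilde{\boldsymbol Z}$, the estimator selects the input with the larger value of $R(x)=\max_{b,z}|R_{b,z}(x)|$.

*Step 3: Training inputs have a large score.* Let $x=x_i$, take $z$ from Step 1, and set $y_l=\int\kappa(h(l+t))\psi_0(t)\,dt$ for $l\in\mathbb Z$.

The first differences of this sequence have at most $2N$ nonzero entries, and their sum has absolute value at least $\beta$. Its differences of orders $1,\dots,d$ each have at most $2Nd$ nonzero entries. Summing $d$ times shows that some $d$th difference has absolute value at least $\beta(2Nd)^{-d}$. Hence, for large $m$, there is an admissible $b$ with

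$$\Big|\int\kappa(b+ht)\psi(t)\,dt\Big|\ge\beta(2Nd)^{-d}.$$

Let $\bar\chi(s)$ be the integral of $\chi(\cdot-z)$ over the hyperplane $\langle w,x\rangle=s$. This function is Lipschitz. Moreover, $\bar\chi(b)\ge c$, because the hyperplane at level $b$ passes within distance $r-2$ of $z$.

The posterior mean of $R_{b,z}(x)$ is an empirical average over the $g_j$. The corresponding Gaussian integral is

$$\int\kappa(b+ht)\psi(t)\bar\chi(b+ht)\,dt=\bar\chi(b)\int\kappa(b+ht)\psi(t)\,dt+O(h).$$

Since $\kappa$ and $b$ depend on the $g_j$, we need a uniform bound on the sampling error. The summand is the bounded function $\chi(w-z)/p(w)$ times a compactly supported function of $\langle w,x\rangle$ with total variation at most $C/h$. The error is therefore at most $C/h$ times the largest sampling error among the functions

$$w\mapsto\mathbb 1\{\langle w,x\rangle\in J\}\,\chi(w-z)/p(w),$$

where $J$ ranges over half-lines. The latter has expectation $O(m^{-1/2})$, by symmetrization and Doob's maximal inequality. Since $d\ge3$, we have $h\sqrt m\to\infty$, so the error vanishes in probability.

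Thus, with probability $1-\delta-o(1)$, the posterior mean has absolute value at least $c$ for every $i$. By (5), all training inputs satisfy $R(x_i)\ge\delta c$ with probability at least $1-(n+1)\delta-o(1)$.

*Step 4: Test inputs have a vanishing score.* A test input $X$ is independent of $(W,\Omega)$. Condition on $(W,\Omega)$ and fix $z$. Let $b(x)$ maximize $|R_{b,z}(x)|$, let $\varepsilon(x)$ be the corresponding sign, and define

$$f(w)=\frac1h\,\mathbb E_X\Big[\varepsilon(X)\,\psi\Big(\frac{\langle w,X\rangle-b(X)}h\Big)X\Big].$$

By the Cauchy–Schwarz inequality,

$$\mathbb E_X\max_b|R_{b,z}(X)|\le C\|V\|_m\Big(\frac1m\sum_{j:\,|g_j-z|\le r}|f(g_j)|^2\Big)^{1/2}.\tag{10}$$

Let $\chi_1\ge0$ be smooth, compactly supported, and equal to one within distance $r+1$ of $z$. We claim that, for unit vectors with $\sin(x,x')=\alpha$, all $b,b'$, and $0\le k\le d$,

$$\Big|\int\chi_1(w)\,\psi^{(k)}\Big(\frac{\langle w,x\rangle-b}h\Big)\psi^{(k)}\Big(\frac{\langle w,x'\rangle-b'}h\Big)dw\Big|\le Ch\min\{1,(h/\alpha)^d\}.\tag{11}$$

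The bound $Ch$ holds because the integrand is supported in a slab of width $O(h)$.

If $\alpha\ge h$, choose $e$ with $\langle e,x\rangle=h$, $\langle e,x'\rangle=0$, and $|e|=h/\alpha$. The factor involving $x$ is a $d$th difference, with step $e$, of a bounded function supported in a slab of width $h$. The factor involving $x'$ is invariant under translation by $e$. A change of variables moves the $d$ differences onto $\chi_1$, where they contribute $O(|e|^d)$. This proves (11).

For independent inputs, the bounded density gives $\mathbb P[\sin(X,X')\le t]\le Ct^{d-1}$. The right-hand side of (11) therefore has expectation $O(h^d)$. Expanding the square, we obtain

$$h^{2|\boldsymbol k|}\int\chi_1|\partial^{\boldsymbol k}f|^2\le Ch^{d-2}\qquad\text{for all multi-indices }|\boldsymbol k|\le d.\tag{12}$$

Now cover the ball in (10) by $O(m)$ disjoint cubes of side $h$. On each cube $Q$, the Sobolev inequality gives

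$$\sup_Q|f|^2\le Ch^{-d}\sum_{|\boldsymbol k|\le d}h^{2|\boldsymbol k|}\int_Q|\partial^{\boldsymbol k}f|^2.$$

Each cube has Gaussian measure at most $1/m$. Hence, with probability $1-o(1)$, no cube contains more than $\log m$ of the $g_j$. On this event, (10) and (12) yield

$$\mathbb E_X[R(X)]\le C\|V\|_m\,m^{-(1/2-1/d)}\sqrt{\log m}.$$

Since $\mathbb E\|V\|_m\le B+\sigma$, it follows that $R(X)\to0$ in probability. The estimator thus has error probability at most $(n+1)\delta+o(1)$. As $\delta$ was arbitrary, (a) follows.

*Proof of (b).* Any $m$ points in $\mathbb R^d$ can be ordered so that every hyperplane separates $O(m^{1-1/d})$ consecutive pairs [13]. Order the $g_j$ in this way.

By (3), $F(w)$ is determined by the membership of $w$ in at most $nT2^{nT}$ halfspaces. The sequence $F(g_j)$ therefore changes value $O(m^{1-1/d})$ times. Splitting its constant runs into dyadic intervals $J$, we can write

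$$F(g_j)=\sum_{J\ni j}u_J,$$

where $|u_J|\le B$ and only $O(m^{1-1/d}\log m)$ of the $u_J$ are nonzero.

Let the $\xi_J$ be i.i.d. $\mathcal N(0,I_d)$, let $s^2=m^{1-1/d}\log^2m$, and set

$$W_j=g_j+\sum_{J\ni j}(u_J+s\xi_J).$$

This is a Gaussian posterior of noise level $O(s\sqrt{\log m})$. As the prior, take the same construction with all $u_J=0$. By data processing, $\mathsf D\le\sum_J|u_J|^2/(2s^2)=O(1/\log m)$. ∎

Isotropic noise of variance $\sigma_1^2$, with the prior centered at the initialization, gives $\mathsf D\le mB^2/(2\sigma_1^2)$. It therefore hides the data when $\sigma_1\gg\sqrt m$. Theorem 1 shows that optimizing both the covariance and the prior lowers this requirement only by a factor $m^{\Theta(1/d)}$.

The result also extends to other scalings. If $B$, $\beta$, and $\sigma$ are multiplied by $m^{-\zeta}$ with $\zeta\ge0$, the same proof applies to $m^\zeta V$. Hence, noise of the size of the initialization fails whenever $\zeta<1/2-1/d$. In the kernel scaling $\zeta=1/2$, in contrast, isotropic noise of that size keeps $\mathsf D$ bounded as the width grows.

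The constants in Theorem 1 deteriorate rapidly with $n$, $d$, and $T$. To obtain a polynomial width, we perturb the step sizes slightly, in the spirit of smoothed analysis [17].

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $\delta,\beta,\tau\in(0,1)$, $K\ge1$, and $\rho=\delta/(Kn^2)$. Assume the following.*

1. *For independent inputs $X,X'$, every unit vector $y$, and every $t>0$,*
$$\mathbb P[\sin(X,y)\le t]\le Kt^5,\qquad\mathbb P\big[0<|\langle X,X'\rangle|<t\big]\le Kt.$$
2. *The coefficients are $v_{k,i}=(1+\tau U_{k,i})c_{k,i}$. The $U_{k,i}$ are fresh independent uniform variables on $[-1,1]$, drawn after $c_{k,1},\dots,c_{k,n}$ have been determined. Each $c_{k,i}$ is zero or has absolute value at least $\beta$.*
3. *Every example $i$ has a first step $t_i$ with $c_{t_i,i}\ne0$, and*
$$\frac1{1-\nu}\sum_{k<t_i}\sum_l|v_{k,l}|\le\frac\rho{16n}.$$

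*Let $M=\max\{2,n,d,T,B,K,\sigma,1/\beta,1/\tau,1/\delta\}$. If $m\ge M^C$, then for every Gaussian posterior of noise level $\sigma$, the vector $\boldsymbol S$ can be estimated with error probability at most $6\delta$.*

The proof is given in Appendix A. Condition 1 holds for bounded densities on the sphere when $d\ge6$, and it also allows inputs of lower intrinsic dimension. Condition 3 holds if every example contributes to the first step, or contributes during an initial warm-up epoch with a small learning rate. The remaining steps may move the neurons by any polynomial distance.

## III. Application to Two-Layer Networks

Consider the binary classifier given by the sign of

$$f(x)=\frac1m\sum_{j=1}^m\big(\max\{\langle w_j,x\rangle,0\}-\max\{\langle w'_j,x\rangle,0\}\big),\tag{13}$$

where $w_j$ and $w_j'$ are both initialized at $g_j$. We train it with the logistic loss and any fixed SGD schedule that visits every example.

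The derivative of the loss is bounded, so (4) holds for both groups of neurons, and $|f|\le2B$ throughout training. Every nonzero $v_{k,i}$ has the sign of the label and is bounded away from zero. Thus, (9) holds.

For the isotropic posteriors used in [4], no restriction on the noise level is needed.

**Corollary 1.** *Let $d\ge5$ and $n\ge10$, and let the inputs have a bounded density on the sphere. Add $\mathcal N(0,\sigma_1^2I)$ noise to the trained weights in (13), where $\sigma_1$ is any function of $(\boldsymbol Z(\boldsymbol S),\Omega)$. Let $L_{\rm aff}$ be the smallest training error of an affine classifier.*

*Then, for every prior, the right-hand sides of (1) and (2) for the classification error are at least $L_{\rm aff}-o(1)$, with probability at least $1-e^{-n/10}-o(1)$ as $m\to\infty$.*

*Proof.* Apply Theorem 1(a) to the posterior with standard deviation $\min\{\sigma_1,m^{0.28}\}$, and use (8) with $t=n/10$. With the stated probability, $\sigma_1\le m^{0.28}$ implies $\mathsf D\ge n/2$, in which case both bounds exceed one.

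Now suppose that $\sigma_1>m^{0.28}$. We may assume that $\frac1m\sum_j|g_j|^2\le2d$, since this holds with probability $1-o(1)$. For a standard normal $\xi$, the variable

$$\max\{z+\sigma_1\xi,0\}-\sigma_1\max\{\xi,0\}$$

is bounded by $|z|$ and has mean $z/2+O(z^2/\sigma_1)$. The noisy output at a unit vector $x$ is therefore

$$\langle u,x\rangle+\sigma_1\Xi+\Delta,\qquad u=\frac1{2m}\sum_j(w_j-w'_j).$$

Here, $\mathbb E|\Delta|=O(1/\sigma_1+1/\sqrt m)$, and $\Xi$ is an average of $m$ i.i.d. nondegenerate variables whose law does not depend on $x$.

By Markov's inequality, $|\Delta|\le m^{-1/4}$ with probability $1-o(1)$. By the Berry–Esseen theorem,

$$\mathbb P\big[|\langle u,x\rangle+\sigma_1\Xi|\le m^{-1/4}\big]=O\big(m^{1/4}/\sigma_1+m^{-1/2}\big)=o(1).$$

Up to $o(1)$, the loss $L_{\rm train}$ is thus the average training error of an affine classifier with a random offset. This is at least $L_{\rm aff}$. ∎

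The NN itself can do much better. Let $X$ be uniform on the sphere and $Y=\operatorname{sign}(X_1X_2)$. Every affine classifier errs on at least one of the four points obtained by changing the signs of the first two coordinates. By uniform convergence, the bounds in Corollary 1 therefore remain above $1/4-\epsilon$ with high probability for large $n$.

Now take one full-batch step of size $\eta$. Linearizing the units with $|\langle g_j,x\rangle|>\eta$ gives

$$\frac{f(x)}\eta=\mathbb E\big[Yk(\langle x,X\rangle)\big]+\Delta',\qquad k(t)=\frac{t\arcsin t}{2\pi},$$

where $\mathbb E|\Delta'|=O(\eta+n^{-1/2}+m^{-1/2})$. Since $k$ is strictly convex, averaging over the signs of $X_1$ and $X_2$ shows that the leading term has the sign of $x_1x_2$. The true test error is thus arbitrarily small for small $\eta$ and large $n$ and $m$.

The obstruction can be avoided with a non-Gaussian posterior. Following the dropout approach of [18], average only $k$ randomly chosen terms in (13), and add isotropic noise to their weights. The output changes by at most $2B/\sqrt k+2\sigma_1$ in expectation. With the same construction at initialization as the prior, $\mathsf D\le kB^2/\sigma_1^2$ for all $n$ and $m$.

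## IV. Conclusion

We have shown that, for wide ReLU layers in the mean-field scaling, Gaussian posteriors centered at the trained weights carry essentially the maximal $n\log2$ nats about the choice of the training set. No prior avoids this. No covariance avoids it either, until the noise exceeds the weights by a polynomial factor in the width. The conclusion applies to the average, PAC-Bayesian, and single-draw information measures.

The results have several limitations. The prior is given the initialization, as in the experiments of [4], and the $m$ units share their outgoing weight. The exponent in Theorem 2 is large and its estimator is not efficient, so it makes no numerical prediction for the networks tested in [4]. Finally, the results do not cover posteriors with a re-optimized mean, or information measured on predictions or losses. Determining the exact exponent in Theorem 1, and treating individually trained outgoing weights, are left open.

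## Appendix A: Proof of Theorem 2

We replace the test functions of Theorem 1 by ones whose estimates do not depend on the dimension. Inner products of functions without a subscript are taken in $L^2(\mathcal N(0,I_d))$.

### 1) A directional filter

Fix $h,\omega\in(0,1)$. For a unit vector $x$, write a standard Gaussian vector as $sx+u$ with $u\perp x$. Let $(s,s')$ be a standard Gaussian pair with correlation $1-h^2$. Independently, let $(u,u')$ be a standard Gaussian pair on $x^\perp$ with correlation $1-\omega^2$. Define

$$(A_xf)(sx+u)=\mathbb E\big[f(sx+u')-f(s'x+u')\,\big|\,s,u\big].$$

This operator is self-adjoint, and $|f|\le B$ implies $|A_xf|\le2B$.

**Lemma 2.** *If $\sin(x,x')\ge\alpha$, then $\|A_xA_{x'}\|\le3\big(h/(\omega\alpha)\big)^4$.*

*Proof.* By Mehler's formula [19, Ch. 4], for a symmetric contraction $G$, the operator $f\mapsto\mathbb E f(Gw+\sqrt{I-G^2}\,\xi)$ acts as $G^{\otimes k}$ on the $k$th Hermite chaos. On that chaos,

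$$A_x=(I-R_x^{\otimes k})\,G_x^{\otimes k},$$

where $R_x=I-h^2xx^\top$ and $G_x=(1-\omega^2)I+\omega^2xx^\top$. The two factors commute, and the first has norm at most $kh^2$.

With $c=|\langle x,x'\rangle|$, expanding the product gives

$$\|G_xG_{x'}\|\le(1-\omega^2)^2+\omega^2(1-\omega^2)(1+c)+\omega^4c=1-\omega^2(1-c)\le e^{-\omega^2\alpha^2/2}.$$

Hence, $\|A_xA_{x'}\|\le\sup_kk^2h^4e^{-k\omega^2\alpha^2/2}\le3(h/(\omega\alpha))^4$. ∎

### 2) The jump survives training

By Condition 1, with probability at least $1-\delta$, all distinct training inputs satisfy

$$\sin(x_i,x_l)\ge\rho,\qquad|\langle x_i,x_l\rangle|\in\{0\}\cup[\rho,1].\tag{14}$$

Set $\delta'=\delta/n$, $b_0=\rho/(16n)$, and $q=\tau\beta\rho$. Define

$$\zeta_1=\frac{\delta'q}{4T},\qquad\epsilon_1=\frac{\zeta_1^2}{64B^2},\qquad\zeta_2=\min\Big\{b_0,\frac{\delta'\epsilon_1q}{4nT^2}\Big\},$$

$$\omega^2=\frac{\epsilon_1\zeta_2^2}{100n},\qquad c_0=\frac{\zeta_1^4}{6400B^2}.$$

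All of these numbers are at least $M^{-O(1)}$.

**Lemma 3.** *Assume (14), and fix $i$ and $h\le b_0$. With probability at least $1-\delta'$,*

$$\langle F,A_{x_i}F\rangle\ge c_0h.$$

*Proof.* Write $x=x_i$, and take $(s,s',u,u')$ independent of the training run. Define

$$D(u)=F(sx+u)-F(s'x+u).$$

For functions of $(s,s',u)$, let $[D_1,D_2]=\mathbb E\langle D_1(u),D_2(u')\rangle$. This form is positive semidefinite, since $u$ and $u'$ can be generated as conditionally i.i.d. variables. By the exchangeability of $s$ and $s'$,

$$\langle F,A_xF\rangle=\tfrac12[D,D].$$

*Straddling the hyperplane.* Condition on the run just before the variables $U_{t_i,l}$ are drawn. Let

$$\mathcal U=\{u\perp x:\ |\langle u,x_l\rangle|>4b_0\text{ for all }l\ne i\}.$$

By (14) and a union bound, $\mathcal U$ has Gaussian measure at least $1/2$.

Suppose that $u\in\mathcal U$ and $|s|\le2b_0$. By Condition 3, up to time $t_i$, the preactivations for $l\ne i$ keep their signs and exceed $b_0$ in absolute value. The displacement at time $t_i$ is therefore a vector $b(u)$ that does not depend on $s$, and $|b(u)|\le b_0$. Define

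$$E=\big\{u\in\mathcal U,\ \ 0<s+\langle b(u),x\rangle\le h,\ \ -h\le s'+\langle b(u),x\rangle<0\big\}.$$

For each $u\in\mathcal U$, this event confines $(s,s')$ to a square of area $h^2$, on which the joint density lies between $1/(25h)$ and $1/h$. Hence,

$$\mathbb P[E]\ge h/50,\qquad\mathbb P[E\mid u,u']\le h.$$

*Anti-concentration.* Consider a sum

$$Y=y+\sum_{k\ge t_i}\sum_l(1+\tau U_{k,l})\,\xi_{k,l},$$

where $y$ is fixed, and each $\xi_{k,l}$ is determined before the uniform variables of step $k$ are drawn. Suppose that each $\xi_{k,l}$ is zero or has absolute value at least $\beta\rho$. Then,

$$\mathbb P\big[|Y|\le\zeta\text{ and some }\xi_{k,l}\ne0\big]\le T\zeta/q.\tag{15}$$

Indeed, after any step with a nonzero term, the partial sum has conditional density at most $1/(2q)$. Since $Y$ equals the partial sum after the last such step, a union bound over the steps gives (15).

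Fix $(s,s',u)\in E$, and follow the two trajectories started at $sx+u$ and $s'x+u$. We apply (15) twice.

First, $\langle D(u),x\rangle$ has the required form. Its term with index $(t_i,i)$ is nonzero, because the two indicators differ there. Thus, $|D(u)|\le\zeta_1$ with probability at most $\delta'/4$.

Second, every later preactivation $\langle w^t,x_l\rangle$ with $l\ne i$ has the required form, with $|y|>b_0$. Call the pair of trajectories *regular* if all their preactivations with $l\ne i$ and $t<T$ exceed $\zeta_2$ in absolute value. The pair fails to be regular with probability at most $2nT^2\zeta_2/q\le\delta'\epsilon_1/2$.

By Fubini's theorem and Markov's inequality, with probability at least $1-\delta'$ the completed run satisfies

$$\mathbb P\big[|D(u)|\le\zeta_1\,\big|\,E\big]\le\tfrac12,\qquad\mathbb P[\text{not regular}\mid E]\le\epsilon_1.$$

Fix such a run.

*Replacing $u$ by $u'$.* Suppose that the pair is regular and that $|\langle u'-u,x_l\rangle|\le\zeta_2$ for all $l\ne i$. Since $u'-u\perp x$, induction in (3) shows that replacing $u$ by $u'$ changes no indicator. Hence, $D(u')=D(u)$.

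By Chebyshev's inequality, the condition on $u'-u$ fails with probability at most $2n\omega^2/\zeta_2^2=\epsilon_1/50$. The probability that it fails and $E$ occurs is thus at most $h\epsilon_1/50\le\epsilon_1\mathbb P[E]$. Since $|D|\le2B$,

$$[D\mathbb 1_E,D]\ge\big(\zeta_1^2/2-16B^2\epsilon_1\big)\mathbb P[E]=\zeta_1^2\,\mathbb P[E]/4.$$

Also, $[D\mathbb 1_E,D\mathbb 1_E]\le4B^2\mathbb P[E]$. The Cauchy–Schwarz inequality now gives

$$[D,D]\ge\frac{\zeta_1^4\,\mathbb P[E]}{64B^2}\ge2c_0h.\qquad∎$$

### 3) A finite family of tests

Write $F_\theta$ for the displacement map with parameters $\theta=(x_1,\dots,x_n,v)$. Set

$$r=\sqrt{dm},\qquad\epsilon=\big[m\,nT2^{nT}(2r+5B)\big]^{-1}.$$

Take a net of parameters that approximates each input within $\epsilon$, and each $v$ satisfying (4) within $(1-\nu)B\epsilon$ in the $\ell_1$ norm. It can be chosen with at most $(3/\epsilon)^{n(d+T)}$ points.

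For each net point $\tilde\theta$ and each $i$, define the *test* $\varphi=A_{\tilde x_i}F_{\tilde\theta}$, with *direction* $\tilde x_i$. The family $\Phi$ of all tests satisfies $\log|\Phi|\le M^{O(1)}\log m$.

Under $\tilde\theta$, every preactivation is one of at most $nT2^{nT}$ functions of the form $\langle w,\tilde x_l\rangle+\text{const}$. Let $\mathcal B_{\tilde\theta}$ be the set where $|w|>r$, or where one of these functions has absolute value at most $\epsilon(2r+5B)$. Its Gaussian measure is at most $2/m$.

Suppose that the inputs of $\theta$ are within $2\epsilon$ of those of $\tilde\theta$, and that the coefficients are within the net tolerance. As long as the indicators agree, the displacements differ by at most $3B\epsilon$, and the preactivations differ by at most $\epsilon(2|w|+5B)$. By induction,

$$|F_\theta-F_{\tilde\theta}|\le3B\epsilon\quad\text{outside }\mathcal B_{\tilde\theta}.\tag{16}$$

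Let $e_m=\sqrt{2\log(6|\Phi|^2/\delta)/m}$. By Hoeffding's inequality, with probability at least $1-\delta$, the following hold for all tests and net points:

- The empirical inner products $\langle\varphi,\varphi'\rangle_m$ and $\langle F_{\tilde\theta},\varphi\rangle_m$ are within $4B^2e_m$ of their expectations.
- At most a fraction $2/m+e_m$ of the $g_j$ lie in $\mathcal B_{\tilde\theta}$.

Let $\theta$ be the realized parameters, $\tilde\theta$ their net point, and $\varphi_i=A_{\tilde x_i}F_{\tilde\theta}$. Rotate all inputs by a rotation that takes $x_i$ to $\tilde x_i$ and is within $\epsilon$ of the identity. Call the resulting parameters $\theta^*$. By rotation invariance,

$$\langle F_\theta,A_{x_i}F_\theta\rangle=\langle F_{\theta^*},A_{\tilde x_i}F_{\theta^*}\rangle.$$

Applying (16) to both $\theta$ and $\theta^*$, we obtain

$$\langle F_\theta,\varphi_i\rangle_m=\langle F_\theta,A_{x_i}F_\theta\rangle+O(B^2e_m),\tag{17}$$

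with an absolute implied constant.

### 4) The estimator

Let $L=B+\sigma/\sqrt\delta$. By Markov's inequality, $\|V\|_m\le L$ with probability at least $1-\delta$. For a number $\alpha\in(0,1)$, set

$$h=\alpha^2\min\Big\{b_0,\frac{\delta'c_0\omega^2}{7BL}\Big\},\qquad\vartheta=\frac{\delta'c_0h}2.$$

Choose $\alpha$ so that

$$\frac{8B^2L^2}{\vartheta^2}\,K(2\alpha)^5\le\delta'.\tag{18}$$

The left-hand side is proportional to $\alpha$, so we can take $\alpha\ge M^{-O(1)}$. If $m\ge M^C$ for a large enough absolute constant $C$, then $\epsilon\le\alpha$, the error in (17) is at most $c_0h/2$, and $4B^2L^2e_m\le\vartheta^2/4$.

A test *passes* if $|\langle V,\varphi\rangle_m|\ge\vartheta$. An input is *marked* if it lies within $\epsilon$ of the direction of a passing test. The estimator selects the marked input in each pair, breaking ties arbitrarily.

*Training inputs are marked.* By Lemma 3 and (17), the posterior mean of $\langle V,\varphi_i\rangle_m$ is at least $c_0h/2$. By (5), all $n$ tests $\varphi_i$ then pass with probability at least $1-\delta$.

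*Test inputs are not marked.* Take a maximal collection of $k$ passing tests whose directions have pairwise sine distance at least $\alpha$. By Lemma 2 and the choice of $h$, two distinct tests in this collection satisfy

$$|\langle\varphi,\varphi'\rangle_m|\le3B^2\Big(\frac h{\omega\alpha}\Big)^4+4B^2e_m\le\frac{\vartheta^2}{2L^2}.$$

Sum these tests, with signs chosen so that each correlates positively with $V$. The Cauchy–Schwarz inequality gives

$$k^2\vartheta^2\le L^2\Big(4B^2k+\frac{k^2\vartheta^2}{2L^2}\Big),$$

so $k\le8B^2L^2/\vartheta^2$.

By maximality, every marked input is within sine distance $2\alpha$ of one of these $k$ directions. The test inputs are independent of $(W,\Omega)$. Hence, by Condition 1 and (18), none of them is marked, except with probability $\delta$.

We have excluded six events, each of probability at most $\delta$: the failure of (14), of Lemma 3 for some $i$, of the Hoeffding bounds, or of $\|V\|_m\le L$, an unmarked training input, and a marked test input. Outside these events, $\widehat{\boldsymbol S}=\boldsymbol S$. ∎
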